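# Randomization tests for the order of interactions under unknown network interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of spillover effects often assume that each potential outcome is a polynomial of degree at most $\beta$ in the treatments, with coefficients specific to the unit. For $\beta\ge1$, this hypothesis determines no unobserved outcome. We show that a test of exact size, such as a conditional randomization test, then has no power. In this paper, we construct a randomization test that does have power. It is valid in finite samples under any known design, without knowledge of the network and without bounds on degrees or outcomes. It uses a linear relation among $2^{\beta+1}$ re-randomized assignments in place of imputation, and the same principle gives a valid test of any unit-level linear model. For Bernoulli designs and fixed $\beta$, we find, up to constants, the minimax detection boundary for every closed convex class of interactions of order $\beta+1$, under a second-moment bound on the alternative. Our test attains it. On regular networks with $N$ units and neighborhoods of size $d\le N/2$, the smallest detectable average interaction has order $(d^{\beta+1}/N)^{1/2}$ for near-optimal expanders and $(d^{\beta+2}/N)^{1/2}$ for disjoint clusters. The test is conservative, and its constants grow quickly with $\beta$.

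## 1 Introduction

When treating one unit can change the outcome of another, an experiment reveals one of exponentially many potential outcomes per unit. Estimation therefore rests on a model of interference. Exposure mappings declare certain assignments equivalent for a unit (Manski, 2013; Aronow and Samii, 2017). Other models restrict the functional form of a unit's response and leave its coefficients free (Harshaw et al., 2022). The leading example is the low-order interactions model of Cortez-Rodriguez et al. (2023), in which each outcome is a polynomial of degree at most $\beta$ in the treatments. The case $\beta=1$ says that spillovers add up. Choosing $\beta$ too small biases the estimators, and choosing it too large inflates their variance.

There is a substantial literature on testing models of the first kind. Conditional randomization tests restrict attention to units and assignments for which the null imputes the missing outcomes (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022; Hoshino and Yanagi, 2023). Zhong (2024) imputes within pairs of assignments and pays a factor of two in the level. Caughey et al. (2023) and Huang et al. (2025) treat nulls that bound the missing outcomes. Gao et al. (2026) prove that no test of an exposure mapping has uniform power against a richer exposure mapping, and they give a consistent test against a linear-in-means alternative.

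Much less is known about models of the second kind. Loomba and Eckles (2026) observe that the degree of the policy curve carries information on the order of interactions. Tiwari and Basu (2026) test exposure mappings by re-randomizing regression residuals. Their guarantee is asymptotic, assumes bounded outcomes and degrees, and needs a correction for heterogeneous effects. They also formulate the hypothesis that $\beta$ is correctly specified. Their procedure does not apply to it because there are too many coefficients, and they ask whether bounded degree could be exploited to obtain a test.

We answer this question without assuming bounded degree. Our first contribution is a randomization test that imputes nothing. It is valid in finite samples under any known design, for arbitrary coefficients and an arbitrary unknown network (Theorems 1 and 2). The null forces $M=2^{\beta+1}$ statistics, one for each of $M$ related assignments, to sum to zero. Only one of them is observed. A counting inequality shows that the observed one is rarely positive under nearly all re-randomizations. The resulting calibration is sharp over the class of weights that we allow (Theorem 3). Some departure from the usual approach is necessary, since tests of exact size have no power here (Proposition 1).

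Our second contribution is a minimax theory under Bernoulli designs. For fixed $\beta$ and any closed convex class of interactions of order $\beta+1$, one norm determines the detection boundary up to constants, and our test attains that boundary (Theorem 4). The lower bound also covers tests that need only be valid under a known second-moment bound. Dropping that bound therefore costs at most a constant factor. A proposed network enters only through the choice of test statistic, so an incorrect network can reduce power but cannot inflate the level.

The closest earlier argument is that of Zhong (2024), which builds on the pairwise comparisons of Barber et al. (2021). It corresponds to the case $M=2$ of Theorem 1. The counting inequality is the classical Cauchy–Schwarz inequality for boxes (Sidorenko, 1993; Gowers, 2001), and our construction for general designs follows Host and Kra (2005). Alternating sums also underlie the low-degree tests of Alon et al. (2005), which evaluate the function at every vertex. Our norm is of the kind used for moments of chaoses (Haagerup and Pisier, 1993; Latała, 2006). Our lower bound uses mixtures of potential outcomes, as do Gao et al. (2026) and Kandiros et al. (2026).

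Section 2 states the hypotheses. Section 3 develops the test and establishes its validity. Section 4 studies power, Section 5 specializes to regular networks, and Section 6 concludes. Proofs and additional results are in the Appendix.

## 2 Setup

### 2.1 Notation

There are $N$ units, indexed by $[N]$. The assignment $Z\in\{0,1\}^N$ has a known law $P$ with support $\mathcal Z$. The potential outcomes form a fixed *schedule* $Y:\mathcal Z\to\mathbb R^N$. We observe $Z_{obs}\sim P$ and $Y_{obs}=Y(Z_{obs})$. Given a network $G$, the set $\bar N_i$ consists of $i$ and its neighbors.

We write $x\cdot y$ and $|x|$ for the Euclidean inner product and length, and put $\|Y\|^2=E|Y(Z)|^2$. The operator and trace norms of a matrix are $\|\cdot\|_{op}$ and $\|\cdot\|_{tr}$. A test is a measurable map $\varphi:\mathcal Z\times\mathbb R^N\to[0,1]$, with rejection probability $\pi_\varphi(Y)=E\varphi(Z,Y(Z))$. Throughout, $\alpha\in(0,1)$ and $k=\beta+1$.

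### 2.2 Interference models as linear hypotheses

For each unit, let $V_i$ be a known linear space of functions on $\mathcal Z$ that contains the constants.

**Hypothesis 1** (Linear model is correctly specified). $\mathcal H(V)$: $Y_i\in V_i$ for all $i\in[N]$.

**Example 1.** For an exposure mapping $e_i$, the space $V_i$ consists of all functions of $e_i(z)$.

**Example 2.** For a basis $\phi$, let $V_i$ be spanned by $1$ and the coordinates of $\phi(e_i(z))$. This is the basis model of Tiwari and Basu (2026), with a separate coefficient vector for each unit. One instance is $Y_i=a_i+b_iz_i+c_i\bar z_i$, where $\bar z_i$ is the treated fraction of the neighbors of $i$.

Our main interest is the following case.

**Hypothesis 2** (Interactions have order at most $\beta$). $\mathcal H_\beta$: there are real numbers $c_{i,S}$ such that
$$Y_i(z)=\sum_{S\subseteq[N],\ |S|\le\beta}c_{i,S}\prod_{a\in S}z_a\qquad\text{for all } i\in[N],\ z\in\mathcal Z.$$

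The model of Cortez-Rodriguez et al. (2023) also requires $S\subseteq\bar N_i$. We denote that smaller hypothesis by $\mathcal H_\beta(G)$. A valid test of $\mathcal H_\beta$ is valid for $\mathcal H_\beta(G)$ for every $G$.

## 3 Main result

### 3.1 Conditional randomization tests: A limitation

A conditional randomization test compares a statistic with its exact conditional null distribution. When ties are broken at random, it rejects with probability exactly $\alpha$ under every null schedule. This property alone removes all power against errors of functional form.

Call $z$ and $z'$ equivalent for unit $i$ if $f(z)=f(z')$ for all $f\in V_i$. Let $\bar V_i$ be the space of all functions that are constant on the equivalence classes.

**Proposition 1.** *If $\pi_\varphi(Y)=\alpha$ for every $Y$ satisfying $\mathcal H(V)$, then $\pi_\varphi(Y)=\alpha$ for every $Y$ satisfying $\mathcal H(\bar V)$.*

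*Proof.* See Appendix A.1.

Let $\beta\ge1$. A test of $\mathcal H_\beta$ with exact size then has power $\alpha$ against every schedule. A test of $\mathcal H_\beta(G)$ with exact size has power $\alpha$ against every schedule in which $Y_i$ depends only on $z_{\bar N_i}$, however nonlinear. Resolving ties conservatively only lowers the power.

### 3.2 Linear model specification: A randomization test

A linear model need not determine one outcome from another, but it imposes linear relations among the outcomes at several assignments. We build the test on these relations.

**Definition 1.** Let $M\ge2$. Random assignments $Z^1,\dots,Z^M$ and random weights $\omega^1,\dots,\omega^M\in\mathbb R^N$, with a joint law fixed in advance, are *admissible* for $\mathcal H(V)$ if

1. each $Z^j$ has law $P$;
2. $\Pr(Z^1,\dots,Z^M\in A)\ge P(A)^M$ for every $A\subseteq\mathcal Z$;
3. almost surely, $\sum_j\omega^j_i f(Z^j)=0$ for all $i\in[N]$ and $f\in V_i$.

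**Procedure 1.** Fix admissible assignments and weights, and a number of draws $L\ge1$.

1. Draw $J$ uniformly from $[M]$. Draw the assignments and weights conditionally on $Z^J=Z_{obs}$.
2. Compute $H=Y_{obs}\cdot\omega^J$.
3. Repeat Steps 1 and 2 independently $L$ times, and put $\hat q=(1+\#\{\text{draws with }H\le0\})/(L+1)$.
4. Report $pval=\min\{1,(M\hat q)^{1/(M-1)}\}$.

The quantity estimated in Step 3 is $q(Z_{obs})$, where
$$q(z)=\frac1M\sum_{j=1}^M\Pr\{Y(z)\cdot\omega^j\le0\mid Z^j=z\}.$$
If the pairs $(Z^j,\omega^j)$ have a common law, we may fix $J$.

**Theorem 1.** *Under $\mathcal H(V)$, for any design and any admissible choice,*
$$\Pr\{q(Z_{obs})\le u\}\le(Mu)^{1/(M-1)}\qquad\text{for all }u\ge0. \tag{1}$$
*Moreover, $\Pr(pval\le\alpha)\le\alpha$ for every $L$.*

*Proof.* See Appendix A.2.

An admissible choice always exists. Fix a *score* $W:\mathcal Z\to\mathbb R^N$ describing the suspected departure from the model, and draw $Z^1,\dots,Z^M$ independently. For each unit, regress the $M$ numbers $W_i(Z^j)$ on $V_i$ and let $\omega_i^j$ be the residuals. This regression runs across assignments within a unit, so the unit's coefficients are never estimated.

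Taking $M=1+\max_i\dim V_i$ leaves room for nonzero residuals. The instance in Example 2 thus needs $M=4$ on any network. In Example 1, taking $M=2$ gives a pairwise test of the type in Zhong (2024).

### 3.3 Order of interactions: The box test

Under $\mathcal H_\beta$ with a Bernoulli design, the dimension of $V_i$ has order $N^\beta$, and independent draws would make the calibration useless. We use dependent draws instead.

Assign each unit to one of $k$ *layers*, by a fixed or random rule that does not use the data. Write an assignment as $(x_1,\dots,x_k)$, where $x_m$ lists the treatments in layer $m$. Start from $\nu_0=P$. For $m=1,\dots,k$, obtain $\nu_m$ from $\nu_{m-1}$ by adjoining a copy $x'_m$ of $x_m$ that is conditionally independent and identically distributed given all other variables present.

For $v\in\{0,1\}^k$, let $Z^v$ use $x_m$ if $v_m=0$ and $x'_m$ if $v_m=1$. These $M=2^k$ assignments are the vertices of a *box*. Under a Bernoulli design, $Z'=(x'_1,\dots,x'_k)$ is simply a fresh assignment. Under complete randomization, $x'_m$ is a random permutation of $x_m$. For a function $f$ on $\mathcal Z$, put
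$$\Delta f=\sum_{v\in\{0,1\}^k}(-1)^{|v|}f(Z^v),\qquad |v|=\sum_m v_m.$$

**Lemma 1.** *For any design and any score $W$, the vertices $Z^v$ and the weights $\omega^v=(-1)^{|v|}\Delta W$ are admissible for $\mathcal H_\beta$. The pairs $(Z^v,\omega^v)$ have a common law.*

*Proof.* See Appendix A.3.

**Procedure 2** (Box test). Fix a score $W$ and put $M=2^{\beta+1}$.

1. Draw the layers, set $(x_1,\dots,x_k)=Z_{obs}$, and draw $x'_1,\dots,x'_k$ as above.
2. Compute $H=Y_{obs}\cdot\Delta W$.
3. Compute $\hat q$ and $pval$ as in Procedure 1.

**Theorem 2.** *For every design, every score and every schedule satisfying $\mathcal H_\beta$, Procedure 2 satisfies (1) and $\Pr(pval\le\alpha)\le\alpha$.*

*Proof.* Combine Theorem 1 and Lemma 1. ∎

The calibration depends on $\beta$ alone. Neither the exponent nor the constant in (1) can be improved if the bound is to hold for all admissible weights on boxes.

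**Theorem 3.** *Let $\beta\ge1$, $M=2^{\beta+1}$ and $\epsilon>0$. For some $N$ and the Bernoulli$(1/2)$ design, there are admissible weights on a box and a schedule satisfying $\mathcal H_\beta$ such that*
$$\Pr\{q(Z_{obs})\le(1+\epsilon)\alpha^{M-1}/M\}\ge\alpha-\epsilon.$$

*Proof.* See Appendix A.4.

We do not claim that these extremal weights have the form used in Procedure 2.

### 3.4 Test statistic and sensitivity analysis

Any upper bound on $q$ can replace the simulation. One choice of score gives a $t$-type test in closed form. It extends the bound for self-normalized sums of random signs (see Efron, 1969) to coefficients that are themselves polynomials in the signs.

**Corollary 1.** *Let the design be Bernoulli$(1/2)$, and let $S_1,\dots,S_n$ be disjoint sets of $k$ units. Put $X_i=Y_i(Z)\prod_{a\in S_i}(2Z_a-1)$ and $t=\sum_{i\le n}X_i/(\sum_{i\le n}X_i^2)^{1/2}$, with $0/0=0$. Under $\mathcal H_\beta$,*
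$$\Pr(t\ge x)\le2\exp(-2x^2/8^{k})\qquad\text{for all }x>0.$$

*Proof.* See Appendix A.5.

**Remark 1.** The constants matter in practice. For $\beta=1$ and $\alpha=0.05$, rejection requires $\hat q\le1/32000$. In the setting of Corollary 1, a normal approximation to $q$ puts the critical value of Procedure 2 near $t=6.9$, against the usual $1.64$.

Like Tiwari and Basu (2026), we can allow the model to hold only approximately. Suppose that $|Y(z)-Y^0(z)|\le s\sqrt N$ for all $z$, for some $Y^0$ satisfying $\mathcal H(V)$. Theorem 1 remains true if $H$ is replaced by $H-s\sqrt N|\omega^J|$, as Appendix A.2 shows. This correction has no unknown constant. If the same draws are used for all $s$, the supremum of the rejected values is a level $1-\alpha$ lower confidence bound on the smallest such $s$.

## 4 Box test: Power and minimax optimality

From now on, the design is Bernoulli$(p)$ with $0<p<1$, and units are assigned to layers independently and uniformly. Put $\chi_a=(Z_a-p)/\sqrt{p(1-p)}$ and $\chi_S=\prod_{a\in S}\chi_a$. These products form an orthonormal basis, so we can write $Y_i=\sum_Sy_{i,S}\chi_S$ and $W_i=\sum_Sw_{i,S}\chi_S$.

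Let $\tau_n$ be the probability that $n$ given units meet all $k$ layers. Then $\tau_n=0$ for $n\le\beta$, and $\tau_n\ge\tau_k=k!/k^k$ otherwise. Put $\Lambda=M\alpha^{1-M}$.

We first consider departures of any order on networks of bounded degree.

**Proposition 2.** *Suppose that $G$ has maximum degree $\kappa$, that $Y_i$ and $W_i$ depend only on $z_{\bar N_i}$, and that $|Y_i|\le B$ and $|W_i|\le1$. If $\mu=N^{-1}\sum_{i,S}\tau_{|S|}y_{i,S}w_{i,S}$ is positive, the Type II error of Procedure 2 is at most*
$$\Lambda\exp\Big\{-\frac{N\mu^2}{2(\kappa^2+1)M^2B^2}\Big\}+\frac{\Lambda}{L+1}.$$

*Proof.* See Appendix A.6.

For example, let $Y=Y^0+\theta W$, where $Y^0$ satisfies $\mathcal H_\beta$ and $\theta>0$. Then $\mu$ is at least $\theta\tau_k$ times the average squared distance of $W_i$ from the polynomials of degree at most $\beta$. This covers threshold and saturation effects.

We now drop all conditions on the network and test order $\beta$ against order $\beta+1$. Let $\mathcal P_k$ be the space of schedules of the form $\psi_i=\sum_{|S|=k}\psi_{i,S}\chi_S$. We identify them with their coefficient arrays and put $\langle w,\psi\rangle=\sum_{i,S}w_{i,S}\psi_{i,S}$. The projection of $Y$ on $\mathcal P_k$ is denoted by $Y^{(k)}$.

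**Definition 2.** For $w\in\mathcal P_k$ and $0\le j\le\beta$, let $w^{[j]}$ be the matrix with rows $(i,T)$, $|T|=j$, and columns $U$, $|U|=k-j$. Its entry is $w_{i,T\cup U}$ if $T\cap U=\emptyset$, and zero otherwise. Define
$$\|w\|_\circ=\max_{0\le j\le\beta}\|w^{[j]}\|_{op},\qquad \|\psi\|_*=\max\{\langle w,\psi\rangle:\|w\|_\circ\le1\}.$$

The matrix $w^{[j]}$ controls the noise that lower-order effects of order $j$ add to the statistic. The norm $\|\psi\|_*$ is the value of a semidefinite program.

For a nonempty closed convex set $\mathcal C\subseteq\mathcal P_k$ and $\sigma>0$, define
$$\rho(\mathcal C)=\min_{\psi\in\mathcal C}\|\psi\|_*,\qquad \mathcal A(\mathcal C,\sigma)=\{Y\text{ satisfying }\mathcal H_{\beta+1}:\ Y^{(k)}\in\mathcal C,\ \|Y\|\le\sigma\sqrt N\}.$$
Apart from the second-moment bound, the lower-order terms of these alternatives are unrestricted.

**Theorem 4.** *Fix $\beta\ge1$ and $p,\alpha,\gamma\in(0,1)$. There are constants $c,C>0$, depending only on these four numbers, such that the following hold for all $N\ge k$, all $\sigma>0$ and all nonempty closed convex $\mathcal C\subseteq\mathcal P_k$.*

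*(a) There is a score, depending only on $\mathcal C$, with the following property. If $\rho(\mathcal C)\ge C\sigma\sqrt N$ and $L\ge2\Lambda/\gamma$, then Procedure 2 has power at least $1-\gamma$ against every $Y\in\mathcal A(\mathcal C,\sigma)$.*

*(b) Suppose that $\rho(\mathcal C)\le c\sigma\sqrt N$. Let $\varphi$ be any test with $\pi_\varphi(Y)\le\alpha$ for all $Y$ satisfying $\mathcal H_\beta$ and $\|Y\|\le\sigma\sqrt N$. Then $\inf_{Y\in\mathcal A(\mathcal C,\sigma)}\pi_\varphi(Y)\le\alpha+\gamma$.*

*Proof.* See Appendix A.7.

The test in (a) does not use $\sigma$ and is valid on all of $\mathcal H_\beta$. The tests in (b) may use $\sigma$ and may fail outside the moment bound. Appendix B.2 shows that convexity cannot simply be dropped.

## 5 Illustration: Regular networks

Let $G$ be undirected, with $|\bar N_i|=d$ for all $i$ and $k\le d\le N/2$. Put $A_{ia}=I(a\in\bar N_i)-d/N$ and $\lambda=\|A\|_{op}$. Always $\lambda\le d$, and near-optimal expanders have $\lambda=O(\sqrt d)$.

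Consider alternatives of order $k$ whose top monomial coefficients vanish unless $S\subseteq\bar N_i$ and satisfy
$$\frac1N\sum_i\sum_{|S|=k}c_{i,S}\ge\delta>0.$$
The left side is the contribution of interactions of order $k$ to the average effect of treating everyone. Individual coefficients may have either sign. Since $y_{i,S}=\{p(1-p)\}^{k/2}c_{i,S}$ for $|S|=k$, these conditions define a closed convex set $\mathcal C_\delta\subseteq\mathcal P_k$.

**Corollary 2.** *There are constants $c',C'>0$, depending only on $\beta,p,\alpha,\gamma$, such that the following hold for $\mathcal C=\mathcal C_\delta$.*

*(a) If $\delta\ge C'\sigma\lambda\sqrt{d^{\beta}/N}$, the conclusion of Theorem 4(a) holds with the score $w_{i,S}=\prod_{a\in S}A_{ia}$, $|S|=k$.*

*(b) If $\delta\le c'\sigma\sqrt{d^{\beta+1}/N}$, the conclusion of Theorem 4(b) holds. If $G$ is a disjoint union of cliques, it holds for $\delta\le c'\sigma\sqrt{d^{\beta+2}/N}$. Both statements remain true when the null and the alternative are restricted to schedules in which $Y_i$ depends only on $z_{\bar N_i}$.*

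*Proof.* See Appendix A.8.

The detection boundary thus has order $\sigma\sqrt{d^{\beta+1}/N}$ when $\lambda=O(\sqrt d)$, and order $\sigma\sqrt{d^{\beta+2}/N}$ for disjoint clusters. For fixed $\delta$ and $\sigma$, a departure from additivity is detectable up to $d\asymp N^{1/2}$ on such expanders, but only up to $d\asymp N^{1/3}$ on clusters. Every valid test loses power as these networks become denser.

## 6 Conclusion

The order of interactions can be tested from a single experiment, with a guarantee that rests only on the randomization. For Bernoulli designs and convex alternatives of the next order, the box test has the minimax rate.

Our optimality results do not cover other designs or alternatives of higher order. They also hold only up to constants, and Remark 1 shows that the constant is substantial even for $\beta=1$. Theorem 3 rules out a better calibration for all admissible weights, but not for a particular score. Whether some test of $\mathcal H_\beta$ is both valid in finite samples and asymptotically efficient remains open.

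## References

Alon, N., Kaufman, T., Krivelevich, M., Litsyn, S. and Ron, D. (2005). Testing Reed–Muller codes. *IEEE Trans. Inform. Theory* 51.

Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. *Sociol. Methods Res.* 41.

Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Ann. Appl. Stat.* 11.

Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact p-values for network interference. *J. Amer. Statist. Assoc.* 113.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.

Basse, G., Feller, A. and Toulis, P. (2019). Randomization tests of causal effects under interference. *Biometrika* 106.

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null. *J. R. Stat. Soc. B* 85.

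Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *J. Causal Inference* 11.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64.

Gao, C., Harshaw, C., Sävje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

Gowers, W. T. (2001). A new proof of Szemerédi's theorem. *Geom. Funct. Anal.* 11.

Haagerup, U. and Pisier, G. (1993). Bounded linear operators between C*-algebras. *Duke Math. J.* 71.

Harshaw, C., Sävje, F. and Wang, Y. (2022). A design-based Riesz representation framework for randomized experiments. arXiv:2210.08698.

Hoshino, T. and Yanagi, T. (2023). Randomization test for the specification of interference structure. arXiv:2301.05580.

Host, B. and Kra, B. (2005). Nonconventional ergodic averages and nilmanifolds. *Ann. of Math.* 161.

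Huang, S., Li, X. and Toulis, P. (2025). Finite-sample valid randomization tests for monotone spillover effects. arXiv:2501.02454.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* 34.

Loomba, S. and Eckles, D. (2026). Off-policy causal estimation in networks. arXiv:2609.02756.

Manski, C. F. (2013). Identification of treatment response with social interactions. *Econom. J.* 16.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Puelz, D., Basse, G., Feller, A. and Toulis, P. (2022). A graph-theoretic approach to randomization tests of causal effects under general interference. *J. R. Stat. Soc. B* 84.

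Sidorenko, A. (1993). A correlation inequality for bipartite graphs. *Graphs Combin.* 9.

Tiwari, S. and Basu, P. (2026). Randomization tests for model specification in causal inference under network interference. arXiv:2608.22890.

Zhong, L. (2024). Unconditional randomization tests for interference. arXiv:2409.09243.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

We use the finite-difference method familiar from characterization problems (Kagan et al., 1973). Fix $i$ and the outcome functions of all other units, and suppose that $\pi_\varphi=\alpha$ for every $Y_i\in V_i$. We show that the same holds for every $Y_i\in\bar V_i$. Applying this to $i=1,\dots,N$ in turn proves the proposition.

Let $E_1,\dots,E_K$ be the equivalence classes of unit $i$. If $K=1$, then $\bar V_i=V_i$, so assume $K\ge2$. For $Y_i\in\bar V_i$, we can write
$$\pi_\varphi=\sum_{a=1}^K g_a(Y_i(E_a))$$
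with bounded functions $g_a:\mathbb R\to\mathbb R$.

Fix $a$ and $h\in\mathbb R$. The space $V_i$ separates the classes and contains the constants. So for each $b\ne a$, some $f_b\in V_i$ equals $h$ on $E_a$ and $0$ on $E_b$. Consider the commuting operators that send a function $F$ on $V_i$ to $F(\cdot+f_b)-F(\cdot)$. The operator indexed by $b$ annihilates the $b$th term of the sum, and it also annihilates the constant $\alpha$.

Apply all $K-1$ operators and evaluate at a constant function $Y_i\equiv t$. This shows that the $(K-1)$th difference of $g_a$ with step $h$ vanishes at every $t$. Hence $n\mapsto g_a(t+nh)$ is a polynomial on the integers. It is bounded, so it is constant. As $t$ and $h$ are arbitrary, each $g_a$ is constant, and $\pi_\varphi=\alpha$ on $\bar V_i$. ∎

### A.2 Proof of Theorem 1

Put $H_j=Y(Z^j)\cdot\omega^j$. Condition 3 gives $\sum_jH_j=0$, so at least one $H_j$ is nonpositive. Let $A=\{z:q(z)\le u\}$. By Conditions 2 and 1,
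$$P(A)^M\le\Pr(Z^1,\dots,Z^M\in A)\le\sum_j\Pr(Z^j\in A,\ H_j\le0)=M\,E[q(Z)I(Z\in A)]\le Mu\,P(A).$$
This proves (1).

For the simulated p-value, put $b=\lfloor(L+1)\alpha^{M-1}/M\rfloor$, so that $b\le L$. We reject exactly when fewer than $b$ draws have $H\le0$, which is impossible if $b=0$. Suppose that $b\ge1$.

Let $U_1,\dots,U_L$ be independent uniform variables on $(0,1)$, independent of $Z_{obs}$. Given $Z_{obs}$, the number of draws with $H\le0$ has the law of $\#\{l:U_l<q(Z_{obs})\}$. This count is less than $b$ exactly when $q(Z_{obs})\le U_{(b)}$, the $b$th smallest value. By (1) and Jensen's inequality,
$$\Pr(pval\le\alpha)\le E\big[(MU_{(b)})^{1/(M-1)}\big]\le\Big(\frac{Mb}{L+1}\Big)^{1/(M-1)}\le\alpha.$$

The null was used only through $\sum_jH_j\le0$. In the approximate model of Section 3.4, the Cauchy–Schwarz inequality gives
$$Y(Z^j)\cdot\omega^j-s\sqrt N|\omega^j|\le Y^0(Z^j)\cdot\omega^j.$$
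The right sides sum to zero, so the proof also covers the corrected statistic. ∎

### A.3 Proof of Lemma 1

All the assertions are preserved by mixing over layers, so we fix the layers. At step $m$, let $r$ denote all the variables present other than $x_m$ and $x'_m$. On the support,
$$\nu_m(r,x_m,x'_m)=\frac{\nu_{m-1}(r,x_m)\,\nu_{m-1}(r,x'_m)}{\nu_{m-1}(r)}.$$
This law is invariant under exchanging $x_m$ and $x'_m$. By induction, it is also invariant under each earlier exchange.

The exchanges act transitively on the vertices, and each changes the sign of $\Delta W$. Hence all pairs $(Z^v,\omega^v)$ have the same law. Since $Z^0\sim P$, Condition 1 follows.

Let $F_m$ indicate that all $2^m$ vertices present after step $m$ lie in $A$. Then $F_m=F_{m-1}(r,x_m)F_{m-1}(r,x'_m)$, and conditional independence gives
$$EF_m=E\big[E(F_{m-1}\mid r)^2\big]\ge(EF_{m-1})^2.$$
As $EF_0=P(A)$, we obtain $EF_k\ge P(A)^{2^k}$. This is Condition 2.

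A monomial $f$ of degree at most $\beta$ involves no unit from some layer $m$. Its values at two vertices that differ only in $v_m$ cancel in $\Delta f$. Thus $\Delta f=0$ for every polynomial of degree at most $\beta$, and $\sum_v\omega_i^vf(Z^v)=\Delta W_i\,\Delta f=0$. This is Condition 3. ∎

### A.4 Proof of Theorem 3

Take $n$ large. Call $kn$ units active, and put $n$ of them in each layer. Let $N$ be the number of multilinear monomials of degree at most $\beta$ in the active treatments, and let $Y_1,\dots,Y_N$ be these monomials. The remaining units may be placed in any layer. We identify assignments with their active parts.

Call a box *proper* if $x_m\ne x'_m$ for every $m$. Given any one vertex, the box is improper with probability at most $k2^{-n}$. On a proper box, choose in each layer a coordinate at which $x_m$ and $x'_m$ differ. These coordinates map the vertices bijectively onto $\{0,1\}^k$. Polynomials of degree at most $\beta$ in them form a space of dimension $M-1$. They therefore realize every vector of vertex values with alternating sum zero.

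Fix $A\subseteq\{0,1\}^{kn}$. On a proper box, choose $v^*$ uniformly among the vertices outside $A$, or among all vertices if none is outside. Choose $h\in\mathbb R^N$ so that $(-1)^{|v|}Y(Z^v)\cdot h$ equals $1$ for $v\ne v^*$ and $1-M$ for $v=v^*$. Put $\omega^v=(-1)^{|v|}h$. On improper boxes, put $\omega^v=0$. These weights are admissible by the argument in A.3.

Let $R(z)$ be the probability, given $Z^0=z$, that the box is proper and its other vertices lie in $A$. By symmetry,
$$q(z)\le k2^{-n}+R(z)/M\qquad\text{for }z\in A.$$

Now include each point in $A$ independently with probability $\alpha$. For fixed $z$, the variable $R(z)$ is independent of the event $z\in A$ and has mean at most $\alpha^{M-1}$. Two independent proper boxes through $z$ share no other vertex unless their redraws agree in some layer. Hence $\operatorname{Var}R(z)\le k2^{-n}$.

By Chebyshev's inequality, the expected fraction of points with $z\in A$ and $R(z)\le(1+\epsilon/2)\alpha^{M-1}$ tends to $\alpha$ as $n\to\infty$. For large $n$, some $A$ therefore has the required property. ∎

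### A.5 Proof of Corollary 1

Place the $k$ members of each $S_i$ in different layers. Take $W_i=\prod_{a\in S_i}(2z_a-1)$ for $i\le n$, and $W_i=0$ otherwise. Let $B_i$ indicate that $Z'$ differs from $Z$ at every member of $S_i$. Then $H=M\sum_iB_iX_i$.

Given $Z$, the $B_i$ are independent Bernoulli$(1/M)$ variables. If $t>0$, Hoeffding's inequality gives $q(Z)\le\exp(-2t^2/M^2)$. Now apply (1), using $M^{1/(M-1)}\le2$ and $M^2(M-1)\le8^k$. ∎

### A.6 Proof of Proposition 2

We first record two facts that hold for every schedule. Let $H=Y(Z)\cdot\Delta W$, with $Z=Z^0$ random. Since $E\hat q\le\Pr(H\le0)+1/(L+1)$, Markov's inequality gives
$$\Pr(pval>\alpha)\le\Lambda\Pr(H\le0)+\frac{\Lambda}{L+1}. \tag{2}$$

Next, let $S_m$ be the part of $S$ in layer $m$. Then $\Delta\chi_S=\prod_m\{\chi_{S_m}(Z)-\chi_{S_m}(Z')\}$. This is zero if some $S_m$ is empty. Otherwise its mean given $Z$ and the layers is $\chi_S(Z)$. Hence
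$$E(H\mid\text{layers})=\sum_{i,S}y_{i,S}w_{i,S}\,I(S\text{ meets every layer}). \tag{3}$$
In particular, $EH=N\mu$.

The summand $Y_i(Z)\Delta W_i$ lies in $[-MB,MB]$. It depends only on the treatments, redraws and layers of the units in $\bar N_i$. The summands therefore have a dependency graph of degree at most $\kappa^2$.

Theorem 2.1 of Janson (2004) applies to a sum of $N$ variables with ranges of length $\ell$ and a dependency graph of degree at most $D$. It bounds the probability that the sum falls at least $x$ below its mean by $\exp\{-2x^2/((D+1)N\ell^2)\}$. Take $x=N\mu$, $\ell=2MB$ and $D=\kappa^2$, and use (2). ∎

### A.7 Proof of Theorem 4

Put $\zeta=(1-2p)/\sqrt{p(1-p)}$, so that $\chi_a^2=1+\zeta\chi_a$. Put $K_1=18^k\max(1,|\zeta|)^{2k}$. Definition 2 extends in the obvious way to polynomials in any finite number of treatment variables.

**Lemma 2.** *Let $Y$ and $W$ be $\mathbb R^N$-valued polynomials in finitely many independent Bernoulli$(p)$ variables. Suppose that $Y$ has degree at most $k$, and that $W_i=\sum_{|S|=k}w_{i,S}\chi_S$ with $\|w\|_\circ\le1$. Then $\operatorname{Var}(Y\cdot W)\le K_1\|Y\|^2$.*

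*Proof.* We have
$$\chi_R\chi_S=\sum_{D\subseteq R\cap S}\zeta^{|D|}\chi_{(R\triangle S)\cup D}.$$
Substitute $T=(R\cap S)\setminus D$, $Q=R\setminus T$ and $U=S\setminus T$. The inverse substitution is $R=T\cup Q$, $S=T\cup U$ and $D=Q\cap U$. This gives
$$Y\cdot W=\sum_{Q,U}\zeta^{|Q\cap U|}a_{Q,U}\,\chi_{Q\cup U},\qquad a_{Q,U}=\sum_i\ \sum_{\substack{|T|=k-|U|\\ T\cap(Q\cup U)=\emptyset}}y_{i,T\cup Q}\,w_{i,T\cup U}.$$
If $U=\emptyset$, then $|T|=k$, and a nonzero term requires $Q=\emptyset$. These terms contribute only a constant.

Fix $Q$ and $j\le\beta$. The vector $(a_{Q,U})_{|U|=k-j}$ is the image under $(w^{[j]})^\top$ of the vector with entries $y_{i,T\cup Q}I(T\cap Q=\emptyset)$, $|T|=j$. Summing the squared lengths over $Q$ and $j$ gives
$$\sum_Q\sum_{U\ne\emptyset}a_{Q,U}^2\le\sum_i\sum_{T\cap Q=\emptyset}y_{i,T\cup Q}^2\le2^k\|Y\|^2.$$
A set of size at most $2k$ equals $Q\cup U$ for at most $9^k$ pairs $(Q,U)$. Orthonormality and the Cauchy–Schwarz inequality finish the proof. ∎

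**Part (a).** Write $\rho=\rho(\mathcal C)$, which is positive. Separate $\mathcal C$ from the open ball $\{\|\psi\|_*<\rho\}$. This gives $w$ with $\|w\|_\circ=1$ and $\langle w,\psi\rangle\ge\rho$ for all $\psi\in\mathcal C$. Use $w$ as the score, and let $Y\in\mathcal A(\mathcal C,\sigma)$. By (3), $EH\ge\tau_k\rho$.

Given the layers, each $W(Z^v)$ is obtained from $W$ by renaming variables among the $2N$ variables $(Z,Z')$. Its matrices in Definition 2 are those of $w$, padded with zeros. Lemma 2 and the triangle inequality for standard deviations give
$$\operatorname{Var}(H\mid\text{layers})\le M^2K_1\|Y\|^2.$$

Moving unit $a$ to another layer changes (3) by at most
$$\sum_{i,\,S\ni a}|y_{i,S}w_{i,S}|\le\Big(\sum_{i,\,S\ni a}y_{i,S}^2\Big)^{1/2}.$$
Here we used that $\sum_{i,S\ni a}w_{i,S}^2\le1$, because this is the squared length of column $\{a\}$ of $w^{[\beta]}$. By the Efron–Stein inequality, (3) has variance at most $k\|Y\|^2$.

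Thus $\operatorname{Var}H\le(M^2K_1+k)\sigma^2N$. Chebyshev's inequality and (2) bound the Type II error by
$$\frac{\Lambda(M^2K_1+k)\sigma^2N}{\tau_k^2\rho^2}+\frac{\Lambda}{L+1}.$$
This is at most $\gamma$ if we take $C^2=2\Lambda(M^2K_1+k)/(\gamma\tau_k^2)$.

**Part (b).** Choose $\psi\in\mathcal C$ with $\|\psi\|_*=\rho$. If $\rho=0$, the zero schedule belongs to both the null and the alternative. So assume $\rho>0$.

*Step 1: Writing the interaction as a sum of products.* The map $w\mapsto(w^{[0]},\dots,w^{[\beta]})$ is an isometry into a product of matrix spaces with the maximum of the operator norms. By the Hahn–Banach theorem, there are matrices $h_0,\dots,h_\beta$ with
$$\sum_j\|h_j\|_{tr}=\rho,\qquad \langle w,\psi\rangle=\sum_j\operatorname{tr}(h_j^\top w^{[j]})\quad\text{for all }w. \tag{4}$$
Equivalently, $\psi_{i,S}=\sum_{T\subsetneq S}h_{|T|}((i,T),S\setminus T)$.

List the nonzero singular values of all the $h_j$ as $s_r$, with unit left and right singular vectors $u_r$ and $v_r$. Then $\sum_rs_r=\rho$. Define
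$$f_{r,i}=\sum_Tu_r(i,T)\chi_T,\qquad g_r=\sum_Uv_r(U)\chi_U,\qquad\tilde\psi=\sum_rs_r\,g_rf_r.$$
Each $f_r$ satisfies $\mathcal H_\beta$, and $\|f_r\|=1$ and $Eg_r^2=1$.

In $\tilde\psi$, the products $\chi_T\chi_U$ with $T\cap U=\emptyset$ add up to $\psi$. Every other product involves at most $\beta$ treatments. Hence $\tilde\psi=\psi+\eta$, where $\eta$ satisfies $\mathcal H_\beta$ and is orthogonal to $\psi$.

By hypercontractivity, there is $K_2=K_2(k,p)$ such that $(EF^4)^{1/2}\le K_2\,EF^2$ for every real polynomial $F$ of degree at most $k$ (O'Donnell, 2014, Chapter 10). Applying the Cauchy–Schwarz inequality to each $E[g_r^2f_{r,i}^2]$ gives $\|g_rf_r\|\le K_2$. Therefore
$$\max(\|\psi\|,\|\eta\|)\le\|\tilde\psi\|\le K_2\rho.$$

*Step 2: Hiding the products in lower-order terms.* Put $\epsilon=\sqrt\gamma/4$ and $t=\epsilon\sigma\sqrt N$. With independent standard normal variables $\xi_r$, independent of $Z$, define
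$$F=t\sum_r\sqrt{s_r/\rho}\;\xi_rf_r,\qquad Y^0=F-\eta,\qquad Y^1=F+\psi=Y^0+\tilde\psi.$$
Then $Y^0$ satisfies $\mathcal H_\beta$, while $Y^1$ satisfies $\mathcal H_{\beta+1}$ and has projection $\psi$ on $\mathcal P_k$.

For fixed $z$, the vector $Y^1(z)$ is obtained from $Y^0(z)$ by shifting each $\xi_r$ by $\sqrt{s_r\rho}\,g_r(z)/t$. So the Kullback–Leibler divergence between the two laws of the observed data is at most
$$\frac{1}{2t^2}\sum_rs_r\rho\,Eg_r^2=\frac{\rho^2}{2t^2}.$$
By Pinsker's inequality, their total variation distance is at most $\rho/(2t)$.

*Step 3: Enforcing the moment bound.* Take $c=\min\{\gamma^{3/2}/4,\ 1/(2K_2)\}$. Since $E_\xi\|F\|^2=t^2$, the event $\|F\|\le\sigma\sqrt N/2$ has probability at least $1-4\epsilon^2$. On this event, both schedules have norm at most $\sigma\sqrt N$. Hence
$$\inf_{\mathcal A(\mathcal C,\sigma)}\pi_\varphi-4\epsilon^2\le E_\xi\pi_\varphi(Y^1)\le E_\xi\pi_\varphi(Y^0)+\frac{\rho}{2t}\le\alpha+4\epsilon^2+\frac{\rho}{2t}.$$
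Finally, $8\epsilon^2=\gamma/2$ and $\rho/(2t)\le\gamma/2$. ∎

### A.8 Proof of Corollary 2

Put $\delta'=\{p(1-p)\}^{k/2}\delta$.

**Part (a).** For every $S\subseteq\bar N_i$ of size $k$, we have $w_{i,S}=(1-d/N)^k\ge2^{-k}$. Hence $\langle w,\psi\rangle\ge2^{-k}N\delta'$ on $\mathcal C_\delta$. It remains to bound $\|w\|_\circ$.

Let $A_i$ be row $i$ of $A$, so that $|A_i|^2=d(1-d/N)\le d$. With $e_i$ denoting the $i$th coordinate vector, put
$$B_j=\sum_i\big(e_i\otimes A_i^{\otimes j}\big)\big(A_i^{\otimes(k-j)}\big)^\top.$$
Then $B_j^\top B_j\preceq d^j\sum_iA_i^{\otimes(k-j)}(A_i^{\otimes(k-j)})^\top$. The last sum has the same operator norm as its Gram matrix, which is the $(k-j)$th entrywise power of $AA^\top$.

For positive semidefinite $X$ and $X'$, Schur's inequality says that their entrywise product has operator norm at most $(\max_iX_{ii})\|X'\|_{op}$. Applying it $k-j-1$ times gives
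$$\|B_j\|_{op}^2\le d^j\,d^{k-j-1}\lambda^2=d^\beta\lambda^2.$$

The matrix $w^{[j]}$ is a submatrix of $B_j$, with the entries where $T\cap U\ne\emptyset$ set to zero. For a uniformly random subset $R\subseteq[N]$,
$$I(T\cap U=\emptyset)=2^kE_R\big[I(T\subseteq R)\,I(U\cap R=\emptyset)\big].$$
So $w^{[j]}$ is $2^k$ times an average of zero-padded submatrices of $B_j$, and $\|w\|_\circ\le2^kd^{\beta/2}\lambda$. Therefore
$$\frac{\langle w,\psi\rangle}{\|w\|_\circ}\ge\frac{4^{-k}N\delta'}{d^{\beta/2}\lambda}\qquad\text{on }\mathcal C_\delta.$$
Rescaling the score does not change the test, so the proof of Theorem 4(a) applies with this lower bound in place of $\rho$.

**Part (b).** Take $\psi_{i,S}=\delta'/\binom dk$ for $S\subseteq\bar N_i$, and zero otherwise. Splitting $\psi^{[0]}$ into its rows gives
$$\|\psi^{[0]}\|_{tr}\le N\delta'\binom dk^{-1/2}.$$
For disjoint cliques, $\psi^{[0]}$ consists of $N/d$ blocks of rank one, so
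$$\|\psi^{[0]}\|_{tr}=N\delta'\,d^{-1/2}\binom dk^{-1/2}.$$
Also $\binom dk\ge(d/k)^k$.

The proof of Theorem 4(b) uses only the representation (4). Apply it with $h_0=\psi^{[0]}$, all other $h_j=0$, and $\rho$ replaced by $\|\psi^{[0]}\|_{tr}$. Then every $f_r$ is constant and $\eta=0$. Thus $Y^0$ has no treatment effects, and $Y^1_i$ depends only on $z_{\bar N_i}$. This proves all the claims. ∎

## B Additional results

### B.1 Nested testing of the order

The hypotheses $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$ are nested, so the sequential scheme of Zhong (2024) and Tiwari and Basu (2026) applies. Run Procedure 2 for $\beta=0,1,2,\dots$, and let $\hat\beta$ be the first order that is not rejected. If $\beta^*$ is the true order, then $\hat\beta>\beta^*$ requires rejecting $\mathcal H_{\beta^*}$. By Theorem 2, $\hat\beta$ is a finite-sample lower confidence bound on $\beta^*$ at level $1-\alpha$.

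### B.2 Two limits shared by all tests

Let the design be Bernoulli$(1/2)$, let each $S_i$ have size $k$, and put $Y_i^*=\prod_{a\in S_i}(2z_a-1)$.

First, exponential dependence on $\beta$ is unavoidable. The schedule $Y_i^*-2^k\prod_{a\in S_i}z_a$ satisfies $\mathcal H_\beta$. It agrees with $Y^*$ unless some $S_i$ is fully treated. Hence every level $\alpha$ test of $\mathcal H_\beta$ has power at most $\alpha+N2^{-k}$ against $Y^*$.

Second, alternatives must be restricted, as the random-sign construction of Gao et al. (2026) shows. For independent uniform signs $\varepsilon_i$, the schedules $(\varepsilon_iY_i^*)_i$ and $(\varepsilon_i)_i$ generate the same law of the data. No level $\alpha$ test therefore has power above $\alpha$ against all sign patterns. If the $S_i$ are distinct and each unit lies in a bounded number of them, every sign pattern has $\|\cdot\|_*$ of order $N$. Theorem 4(a) thus fails for this nonconvex class, even on networks of bounded degree.
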